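# Decoding the Relay Can Cost Almost All of the Capacity of One-Way and Two-Way Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compress-forward, with or without Wyner-Ziv binning, the receiver recovers the relay's codeword along with the message. In the one-way relay channel this is known to cost no rate within the compress-forward family. We ask what it costs when all codes are allowed. Let $C$ be the capacity, and let $C_d$ be the capacity when the receiver must also recover the relay's input sequence. We find both exactly for a family of discrete memoryless channels, on which time-shared compress-forward without binning achieves $C_d$ and uncoded forwarding achieves $C>C_d$. A second family, with large finite alphabets, has $C$ arbitrarily large and $C_d$ arbitrarily small. The loss is limited if the relay affects only a deterministic component of the receiver's output. If that component takes at most $K$ values for each relay input, then $C\le(K+6)C_d$, and the ratio can approach $K$. Over this class, the least $C_d$ compatible with $C\ge c$ is $(1+o(1))\log c$. For a family of two-way relay channels with adaptive users, we find the exact tradeoff between rate and uncertainty about the relay. On that family, capacity exceeds the noisy network coding rates by an arbitrarily large factor.

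## I. Introduction

The classical codes for van der Meulen's relay channel [1] are decode-forward, compress-forward and their combination, all due to Cover and El Gamal [2]. In each of them the relay sends an index which the receiver decodes. The receiver therefore ends up knowing everything the relay transmitted. The same holds for both users in the two-way compress-forward scheme of Rankov and Wittneben [3]. Noisy network coding [4] drops the requirement to decode the index.

Zhong and Vu [5] isolate this requirement by removing the binning while still decoding the index, jointly with the message. This leaves one extra constraint on the compression. They show that the constraint is redundant in the one-way channel, although it can be active in the two-way channel; see also [6]. Wu and Xie [7] prove that undecodable compressions are useless in compress-forward with one destination and any number of relays. Saeedi Bidokhti and Prabhakaran [8] replace non-unique decoding by unique decoding, without loss, in several other random coding schemes. Recently, Ponniah [9] proposed a capacity formula using a genie that reveals the relay's transmission. Shiu [10] refuted the formula with a partial decode-forward code, whose relay is again decodable.

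These results suggest an operational question: *can the capacity of a relay channel always be achieved with a relay that the receiver can decode?* To our knowledge this has not been answered. Uncoded relaying is known to beat the Gaussian evaluations of decode-forward and compress-forward [11], and it can be optimal for a relay without delay [12]. Our question requires a converse for every decodable relay code in the usual strictly causal model.

We show that the answer is no.

- Theorem 1 determines both capacities for a family on which they differ.
- Theorem 2 gives channels with arbitrarily large capacity on which every decodable relay code has arbitrarily small rate. Hence even the multi-letter extensions of the schemes in [2], [5] guarantee no fixed fraction of capacity.
- Theorem 3 bounds the loss for all channels with a deterministic relay link. With Theorem 2, it determines the worst ratio in that class to within an additive 6.
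- Theorem 4 gives exact regions for a family of two-way channels with adaptive users, on which the regions of [3], [4] and [5] coincide.

Our examples use a relay that observes only noise, as in Aleksic, Razaghi and Yu [13]. They also let the channel compute a useful function of uncoded inputs, an idea familiar from Nazer and Gastpar [14]. Here the function is a table lookup. The relay transmits a table, and another node selects the one entry that the receiver needs.

Section II gives the models. Sections III and IV treat the one-way and two-way channels, and Section V concludes.

## II. Channel Models

All alphabets are finite, and logarithms are to base 2.

### A. Discrete Memoryless RC Model

A relay channel (RC) is a transition law $p(y,y_r|x,x_r)$. The sender maps a uniform message $M\in[1:2^{nR}]$ to $X^n$. The relay's input $X_{r,i}$ is a function of $Y_r^{i-1}$. We use three capacities.

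- $C$ is the supremum of rates at which $M$ can be recovered from $Y^n$ with vanishing error probability.
- $C_d$, the *decodable-relay capacity*, is defined in the same way with the pair $(M,X_r^n)$ to be recovered.
- $C(\Delta)$ is defined as $C$ is, under the *equivocation constraint* $H(X_r^n|Y^n)\le n\Delta+o(n)$.

Fano's inequality gives $C_d\le C(0)\le C(\Delta)\le C$.

A channel has a *deterministic relay link* if $Y=(Y',Y'')$ and

$$p(y',y'',y_r|x,x_r)=p(y',y_r|x)\,\mathbf 1\{y''=f(x,x_r)\}. \tag{1}$$

Its *fan-out* is $\max_{x_r}|f(\mathcal X,x_r)|$. Fan-out one gives the primitive relay channel [15].

### B. Discrete Memoryless TWRC Model

A two-way relay channel (TWRC) is a law $p(y_1,y_2,y_r|x_1,x_2,x_r)$. The users have independent uniform messages of rates $R_1,R_2$. Encoders may adapt, as in the model of [5]: the input $X_{u,i}$ of user $u$ is a function of $(M_u,Y_u^{i-1})$. User $u$ decodes the other message from $(M_u,Y_u^n)$.

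The relay is *decodable* if both users also recover $X_r^n$. The equivocation constraint is $H(X_r^n|M_u,Y_u^n)\le n\Delta+o(n)$ for $u=1,2$.

### C. Table Lookup Channels

Fix integers $K,q\ge2$ and put $\ell=\log q$. At each channel use, a fresh table of *keys* $Z=(Z(1),\dots,Z(K))$ is drawn uniformly from $\mathbb Z_q^K$. Symbols are added modulo $q$. In the two one-way channels below, $q$ is a multiple of $K$ with $q>K$, and $\theta=(\log K)/\ell$.

*1) Selection channel:* The inputs are $X=(J,A,B)\in[1:K]\times\mathbb Z_q\times[1:K]$ and $X_r\in\mathbb Z_q^K$. The outputs are

$$Y_r=Z,\qquad Y'=(J,\;A+Z(J)),\qquad Y''=X_r(B). \tag{2}$$

*2) Hashed selection channel:* Let $\tau=1/(K\ell^2)$. Fix a list of $N=\lceil\tau^{-2}\ln q\rceil$ maps $\phi:\mathbb Z_q\to[1:K]$, each taking every value exactly $q/K$ times, such that a uniformly drawn member $\Phi$ satisfies

$$\Pr\{\Phi(a)=\Phi(a')\}\le 1/K+\tau\qquad\text{for all }a\ne a'. \tag{3}$$

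Such a list exists. A random balanced map collides on a given pair with probability at most $1/K$. By Hoeffding's inequality, $N$ independent maps violate (3) for that pair with probability at most $q^{-2}$, and there are fewer than $q^2$ pairs.

For $s=(\phi,z)$ write $s(a)=z(\phi(a))$. The state $S=(\Phi,Z)$ has independent components and is fresh at each use. The sender's input is $(A,B)\in\mathbb Z_q^2$, and $X_r$ takes values in the alphabet of $S$. The relay sees $Y_r=S$, and the receiver sees

$$Y'=\begin{cases}A+S(A)&\text{with probability }\alpha\\ \text{erasure}&\text{otherwise,}\end{cases}\qquad
Y''=\begin{cases}X_r(B)&\text{with probability }\beta\\ \text{erasure}&\text{otherwise.}\end{cases} \tag{4}$$

Here $\alpha,\beta\in(0,1]$. The erasures are independent of each other and of everything else.

*3) Two-way selection channel:* The inputs are $X_u=(A_u,B_u)\in\mathbb Z_q\times[1:K]$ and $X_r\in\mathbb Z_q^K$. The channel draws a fresh uniform $J\in[1:K]$, independent of $Z$, and outputs

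$$Y_r=Z,\qquad Y_1=(J,\;A_2+Z(J),\;X_r(B_1)),\qquad Y_2=(J,\;A_1+Z(J),\;X_r(B_2)). \tag{5}$$

In the converses we write $W=X_r^n$. In all three channels $W$ is a function of the states seen by the relay, so it is independent of the messages.

## III. One-Way Relay Channel

The converses use the standard entropy bound for random access codes (see [16]) in the following form.

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent uniform tables, jointly independent of $\Omega$, and let $W$ be any random variable. Define*

$$r_{ik}(\omega)=\ell-H(Z_i(k)\mid W,Z^{i-1},\Omega=\omega)\in[0,\ell].$$

*Then $\sum_{i,k}\mathbb E\,r_{ik}(\Omega)\le I(W;Z^m|\Omega)$.*

*Proof.* By subadditivity over $k$ and the chain rule over $i$, the sum is at most $mK\ell-H(Z^m|W,\Omega)$. ∎

When $\Omega$ is constant we write simply $r_{ik}$.

### A. Exact Capacities of the Selection Channel

**Theorem 1.** *The selection channel (2) has*

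$$C=\log(Kq),\qquad C_d=C(0)=\log(Kq)-(1-\theta)\log\frac{Kq}{q+K-1}<C.$$

*The rate $C_d$ is achieved by compress-forward without binning, with time sharing.*

*Proof.*

*1) Capacity:* The relay sends $X_{r,i+1}=Z_i$, and the sender sets $B_{i+1}=J_i$. Then $Y''_{i+1}=Z_i(J_i)$, so the receiver obtains $(J_i,A_i)$ without error.

Conversely, for any code, the symbols $A_i+Z_i(J_i)$ are i.i.d. uniform given $M$. Hence $I(M;Y'^n)\le n\log K$, and $Y''^n$ adds at most $n\ell$ bits.

*2) Encoding with a decodable relay:* Use $b$ blocks of length $n$, with messages in the first $b-1$. Put $n_1=\lfloor(1-\theta)n\rfloor$.

In the first $n_1$ uses of a block, the sender chooses $(J,A)$ among the $q+K-1$ pairs with $J=1$ or $A=0$. In the other uses it chooses among the $K$ pairs with $A=0$. It chooses $B$ freely in every use.

The relay's compression is the string $(Z_i(1))_{i\le n_1}$. Since $q^{n_1}\le(q/K)^n$, it can map this string injectively to $w^n\in[0:q/K-1]^n$. In the next block it sends the tables $t_{w_1},\dots,t_{w_n}$, where

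$$t_w(k)=Kw+k-1. \tag{6}$$

*3) Decoding:* Each $Y''$ determines both $w$ and $B$. The receiver thus knows the relay's input and the compression, and the compression gives $A$ whenever it carries information. As $n,b\to\infty$, the rate tends to

$$(1+\theta)\log K+(1-\theta)\log(q+K-1), \tag{7}$$

which is the stated value of $C_d$.

*4) Converse for $C(0)$:* Put $\lambda=\ell^{-1}\log\frac{q+K-1}{K}\in[0,1]$. We first show that

$$\log\sum_k2^{r_k}\le\log K+\lambda\sum_kr_k\qquad\text{on }[0,\ell]^K. \tag{8}$$

The left side is convex, so it suffices to check the vertices. At a vertex with $j$ coordinates equal to $\ell$, (8) is Bernoulli's inequality $1+j\frac{q-1}K\le(1+\frac{q-1}K)^j$.

Let $T=I(M,W;Y'^n)$. The past $Y'^{i-1}$ is a function of $(M,Z^{i-1})$, and $M$ is independent of $(W,Z^n)$. Therefore

$$\begin{aligned}
T&\le\sum_i\big[H(Y'_i)-H(Y'_i|M,W,Z^{i-1})\big]\\
&\le\sum_i\Big[H(J_i)+\sum_k\Pr\{J_i=k\}\,r_{ik}\Big]\\
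&\le\sum_i\log\sum_k2^{r_{ik}}\;\le\; n\log K+\lambda H(W).
\end{aligned} \tag{9}$$

The last line uses Jensen's inequality, then (8) and Lemma 1.

Given $W$, each $Y''_i$ takes at most $K$ values. Without conditioning it takes at most $q$. Fano's inequality and $H(W|Y^n)=o(n)$ therefore give

$$\begin{aligned}
nR&\le I(M;Y^n|W)+o(n)\le T+n\log K+o(n),\\
nR+H(W)&\le I(M,W;Y^n)+o(n)\le T+n\ell+o(n).
\end{aligned}$$

Add these with weights $1-\lambda$ and $\lambda$, and apply (9). The terms in $H(W)$ cancel, leaving $R\le2\log K+\lambda(\ell-\log K)$. This equals (7). ∎

*Remark 1.* The ratio $C/C_d$ is bounded here, because the sender can steer most of its data to one agreed key. In the hashed channel, the key is chosen by a function of the data that the sender does not know.

### B. An Unbounded Loss on the Hashed Selection Channel

**Theorem 2.** *Let $\gamma=\log(2eK\ell^2)$. For every $\Delta\ge0$, the hashed selection channel (4) satisfies*

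$$\alpha\beta\ell\le C\le\beta\ell, \tag{10}$$

$$C_d\ge\beta\log K+\frac{\alpha\beta\ell}K-3\alpha, \tag{11}$$

$$C(\Delta)\le\beta\log K+\frac{\alpha(\beta\ell+\Delta)}K+\alpha\gamma. \tag{12}$$

*The bound (11) is achieved by compress-forward without binning, with time sharing.*

The converse must allow the sender to use predictable symbols, at positions that depend on the message. Such symbols reveal keys to the receiver, and a relay that bins can exploit those keys as side information. The next lemma covers all such strategies. Its first step is a one-coordinate version of the density-restoring partition of [17]. Its second step is the collision estimate behind the leftover hash lemma [18].

**Lemma 2.** *Let $S^m$ be i.i.d. states, and let $W$ be jointly distributed with them. Let $A^m$ be independent of $(W,S^m)$, and put $V_i=A_i+S_i(A_i)$. Then*

$$I(A^m;V^m|W)\le\frac1K\,I(W;S^m|V^m)+m\gamma.$$

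*Proof.*

*1) Removing predictable symbols:* Ask questions about $A^m$ by the following rule. While some pair $(i,a)$ satisfies

$$\tau<\Pr\{A_i=a\mid\text{answers so far}\}<1,$$

take the first such pair and ask whether $A_i=a$. No question is repeated, so the process stops. Let $\Lambda$ be the sequence of answers, which is a function of $A^m$.

An answer that is "yes" with conditional probability $p>\tau$ has entropy at most $p\log(e/p)\le p\log(e/\tau)$. Each "yes" fixes a new coordinate. By the chain rule,

$$H(\Lambda)\le\log(e/\tau)\cdot\mathbb E[\text{number of yes answers}]\le m\log(e/\tau).$$

Since $A^m$ is independent of $(W,\Phi^m)$, it follows that

$$I(A^m;V^m|W)\le m\log(e/\tau)+I(A^m;V^m|W,\Phi^m,\Lambda). \tag{13}$$

In steps 2 and 3 we condition on a value of $\Lambda$. This changes neither the law of $(W,S^m)$ nor its independence from $A^m$. The coordinates now split into a set $\mathcal F$ on which $A_i$ is constant, and a set $\mathcal N$ on which every value of $A_i$ has probability at most $\tau$.

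*2) The selected key is nearly uniform:* For $i\in\mathcal N$ let $\pi_{ik}(\phi)=\Pr\{\phi(A_i)=k\}$. Two independent copies of $A_i$ agree with probability at most $\tau$. So (3) gives $\mathbb E\sum_k\pi_{ik}(\Phi_i)^2\le1/K+2\tau$, that is,

$$\mathbb E\sum_k\big(\pi_{ik}(\Phi_i)-1/K\big)^2\le2\tau.$$

The deviations sum to zero. By the Cauchy-Schwarz inequality,

$$\mathbb E\sum_k\big(\pi_{ik}(\Phi_i)-1/K\big)^+\le\tfrac12\sqrt{2K\tau}\le1/\ell. \tag{14}$$

*3) Accounting for side information:* Put $\Omega=(\Phi^m,V_{\mathcal F})$. This is a function of $(\Phi^m,Z_{\mathcal F})$, so it is independent of $Z_{\mathcal N}$. Define

$$G=I(A^m;V^m|W,\Phi^m)=I(A^m;V_{\mathcal N}|W,\Omega),\qquad t=I(W;V_{\mathcal N}|\Omega).$$

Let $r_{ik}(\omega)$ be as in Lemma 1, applied to the tables $Z_{\mathcal N}$. Then

$$\begin{aligned}
G+t&=I(A^m,W;V_{\mathcal N}|\Omega)\\
&\le\sum_{i\in\mathcal N}\Big[\ell-H\big(V_i\mid A^m,W,\Omega,(Z_j)_{j\in\mathcal N,\,j<i}\big)\Big]\\
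&=\sum_{i\in\mathcal N}\mathbb E\sum_k\pi_{ik}(\Phi_i)\,r_{ik}(\Omega)\\
&\le\frac1K\,I(W;Z_{\mathcal N}|\Omega)+m.
\end{aligned}$$

The last step uses $0\le r_{ik}\le\ell$, (14) and Lemma 1.

Given $(Z_{\mathcal N},\Omega)$, the vector $V_{\mathcal N}$ is a function of $A^m$ and is therefore independent of $W$. Thus

$$I(W;Z_{\mathcal N}|\Omega)=t+I(W;Z_{\mathcal N}|\Phi^m,V^m).$$

Since $t\ge t/K$, we obtain $G\le\frac1KI(W;S^m|\Phi^m,V^m)+m$.

*4) Averaging:* Average this bound over $\Lambda$. Because $W-S^m-(\Lambda,V^m)$ is a Markov chain,

$$I(W;S^m|\Phi^m,V^m,\Lambda)\le I(W;S^m,\Lambda|V^m)=I(W;S^m|V^m).$$

The lemma follows from (13), since $\log(e/\tau)+1=\gamma$. ∎

*Proof of Theorem 2.*

*1) Uncoded forwarding:* Set $X_{r,i+1}=S_i$ and $B_{i+1}=A_i$. With probability $\alpha\beta$, independently over $i$, both $Y'_i$ and $Y''_{i+1}$ arrive, and their difference is $A_i$. An erasure code at the sender then achieves $\alpha\beta\ell$.

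For any code, $Y'^n$ is independent of $M$, and $Y''^n$ adds at most $n\beta\ell$ bits. This proves (10).

*2) Compress-forward without binning:* Fix a map $\phi_0$ in the list. Restrict the relay to inputs $(\phi_0,t_w)$ with $t_w$ as in (6). An unerased $Y''$ then reveals $w$ and $\phi_0(B)$. Using separate erasure codes, the sender conveys any rate below $\beta\log K$. At the same time the relay conveys, decodably, any rate below $\beta(1-\theta)\ell$.

The relay uses its code to send $Z_i(1)$ for a fixed fraction, approaching $\beta(1-\theta)$, of the uses in the previous block. On those uses the sender has a memoryless channel from $A$ to $(Y',Z(1))$.

Take $A$ uniform and let $V=A+S(A)$. Splitting on whether $\Phi(A)=1$, an event of probability $1/K$, gives

$$\Pr\{V=v\mid Z(1)\}\le2/q,\qquad H(V|A,Z(1))\le1+(1-1/K)\ell.$$

Hence $I(A;Y',Z(1))\ge\alpha(\ell/K-2)$. The total rate is at least $\beta\log K+\alpha\beta(1-\theta)(\ell/K-2)$. This implies (11), because $\theta\ell=\log K\le K$.

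*3) Converse:* Consider any code, and let $V_i=A_i+S_i(A_i)$. Let $\mathcal I$ be the set of times at which $Y'$ is not erased. Then $Y'^n$ is equivalent to $(\mathcal I,V_{\mathcal I})$, and $\mathcal I$ is independent of $(M,S^n)$. Applying Lemma 2 for each value of $\mathcal I$ gives

$$I(M;Y'^n|W)=I(A_{\mathcal I};V_{\mathcal I}|W,\mathcal I)\le\frac1KI(W;S_{\mathcal I}|V_{\mathcal I},\mathcal I)+n\alpha\gamma. \tag{15}$$

The states are independent, so $I(W;S_E)\le\sum_{i\in E}I(W;S_i|S^{i-1})$ for every fixed set $E$. Averaging gives $I(W;S_{\mathcal I}|\mathcal I)\le\alpha H(W)$. Given $\mathcal I$, the chain $W-S_{\mathcal I}-V_{\mathcal I}$ is Markov. Hence

$$\begin{aligned}
I(W;S_{\mathcal I}|V_{\mathcal I},\mathcal I)&=I(W;S_{\mathcal I}|\mathcal I)-I(W;Y'^n)\\
&\le\alpha H(W)-\alpha I(W;Y'^n)=\alpha H(W|Y'^n).
\end{aligned} \tag{16}$$

The equivocation constraint gives

$$H(W|Y'^n)=I(W;Y''^n|Y'^n)+H(W|Y^n)\le n(\beta\ell+\Delta)+o(n). \tag{17}$$

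Finally, given $W$, an unerased $Y''_i$ takes at most $K$ values. By Fano's inequality,

$$nR\le I(M;Y^n|W)+o(n)\le I(M;Y'^n|W)+n\beta\log K+o(n).$$

Substituting (15)–(17) proves (12). ∎

**Corollary 1.** *For all $c,\epsilon>0$ there is a discrete memoryless relay channel with $C\ge c$ and $C_d\le C(0)\le\epsilon$.*

*Proof.* Choose $K\ge2$ with $c/K\le\epsilon/3$, and then $\beta$ with $\beta\log K\le\epsilon/3$. Put $\alpha=c/(\beta\ell)$. For large $q$ we have $\alpha\le1$ and $\alpha\gamma\le\epsilon/3$. Apply (10) and (12). ∎

**Corollary 2.** *In the hashed selection channel, fix $K$ and $\delta\ge0$, and take $\alpha=\beta=1$. Then $C=\ell$, and as $q\to\infty$,*

$$\frac{C_d}{C}\to\frac1K,\qquad\frac{C(\delta\ell)}{C}\to\min\Big\{1,\frac{1+\delta}K\Big\}.$$

*Proof.* Since $\gamma=o(\ell)$, Theorem 2 gives everything except achievability for $\delta>0$. Under uncoded forwarding the receiver knows one selected key from each state. The equivocation per use is therefore at most $(K-1)\ell+\log N$, and $\log N=o(\ell)$. Time sharing with the code for (11) gives the result. ∎

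### C. The Worst Loss with a Deterministic Relay Link

Corollary 1 uses erasures on the relay link. When that link is deterministic, the loss is limited by its fan-out.

**Theorem 3.** *Every channel of the form (1) with fan-out $K$ satisfies*

$$C_d\ge\log K\qquad\text{and}\qquad C\le(K+6)\,C_d.$$

*If $K=1$, then $C=C_d$.*

*Proof.* If $K=1$, then $f$ depends only on $x_r$. Restrict the relay to one input for each value of $f$. This preserves the performance of any code and makes $X_r^n$ a function of $Y''^n$. Now let $K\ge2$.

*1) Elementary bounds:* Put

$$C'=\max_{p(x)}I(X;Y'),\qquad C_s=\max_{p(x)}I(X;Y_r),\qquad C_f=\log|f(\mathcal X\times\mathcal X_r)|.$$

A constant relay is decodable, so $C_d\ge C'$ and $C_d\ge\log K\ge1$.

We also have $C_d\ge\frac12\min\{C_s,C_f\}$. In the first half of the time the relay sends a constant and decodes the message. In the second half, sender and relay jointly write the message into $Y''$. The receiver reconstructs the relay's input from the message.

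Since $C\le C'+C_f$, the case $C_f\le C_s$ gives $C\le3C_d$. We may therefore assume $C_s<C_f$, and so $C_s\le2C_d$.

*2) Compressing the relay's input:* Take reliable length-$n$ codes of any rate $R<C$. Let $L=\max_x|f(x,\mathcal X_r)|$, attained at $x^*$. For a map $g:\mathcal Y''\to[1:L]$ put $G_i=g(Y''_i)$. Then

$$H(Y''_i|M,G_i)\le\mathbb E\log\big|\{y\in f(X_i,\mathcal X_r):g(y)=g(Y''_i)\}\big|.$$

For a uniformly random $g$, the set has mean size at most $1+(L-1)/L\le2$. By Jensen's inequality, some fixed $g$ satisfies $H(Y''^n|M,G^n)\le n$.

List the elements of $f(\mathcal X,X_{r,i})$ in a fixed order, with repetitions to reach length $K$. Let $U_i\in[1:L]^K$ be the image of this list under $g$. The relay can compute $U_i$, and $G_i$ is one of its entries. Hence

$$\begin{aligned}
H(Y''^n|U^n)&\le H(G^n|U^n)+I(M;Y''^n|G^n)+H(Y''^n|M,G^n)\\
&\le n\log K+I(M;Y''^n)+n.
\end{aligned}$$

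Also, $I(M;Y''^n)\le I(M;Y_r^n)+H(Y''^n|Y_r^n)\le n(C_s+\log K)$. Step 1 now gives $H(Y''^n|U^n)\le5nC_d$. Therefore

$$I(M;Y'^n,U^n)\ge I(M;Y^n)-H(Y''^n|U^n)\ge n(R-5C_d)-o(n). \tag{18}$$

*3) Encoding:* Use superblocks of $(K+1)n$ channel uses. In the first $n$ uses, the sender transmits its original codeword and the relay transmits a constant. By (1), the law of $(Y'^n,Y_r^n)$ given $M$ is unchanged. The relay computes what it would have sent in the original code, and from this it computes $U^n$.

In the remaining $Kn$ uses, the sender transmits $x^*$. The relay sends $U^n$ using $L$ inputs with distinct values of $f(x^*,\cdot)$.

*4) Decoding:* The receiver recovers the relay's actual input and $U^n$ exactly. Successive superblocks form a memoryless channel from $M$ to $(Y'^n,U^n)$. An outer code for that channel, together with (18), gives $(K+1)C_d\ge R-5C_d$. Let $R\to C$. ∎

**Corollary 3.** *Among channels with a deterministic relay link of fan-out $K\ge2$, the supremum of $C/C_d$ lies in $[K,K+6]$. Let $\psi(c)$ be the infimum of $C_d$ over channels with a deterministic relay link, of any fan-out, and with $C\ge c$. As $c\to\infty$,*

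$$\log c-\log\log c-o(1)\le\psi(c)\le\log c+1+o(1).$$

*Proof.* With $\beta=1$, the hashed selection channel has the form (1) and fan-out $K$. The first claim follows from Corollary 2 and Theorem 3.

Theorem 3 also gives $C\le(2^{C_d}+6)C_d$. So if $C\ge c$ and $C_d\le\log c$, then $2^{C_d}\ge c/\log c-6$. This is the lower bound on $\psi$. For the upper bound, take $K=\lceil c\rceil$, $\beta=1$ and $\alpha=c/\ell$ in Theorem 2, and let $q\to\infty$. ∎

### D. Comparison with the Classical Schemes

*Remark 2.* The codes in [2, Theorems 1, 6 and 7] and [5, Theorem 1] all have decodable relays. This remains true when they are applied to $m$-fold products of the channel. Their rates, normalized by $m$ and optimized over $m$ and all auxiliary variables, are therefore at most $C_d$. The same holds for noisy network coding, whose one-way rate is that of compress-forward [4]. By Corollary 1, none of these regularized bounds is within a universal factor, or a universal additive gap, of capacity.

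*Remark 3.* The loss does not come from the choice between binning and no binning, or between successive and joint decoding. Compress-forward without binning is optimal among all decodable relay codes in Theorem 1. It is within $\alpha(\gamma+3)$ of optimal among them in Theorem 2.

## IV. Two-Way Relay Channel

Decodability can be costly for a simple reason when one user hears the relay poorly. The channel (5) is symmetric, so this effect is absent. Here the receiving user selects the table entry.

### A. Exact Rate Regions

**Theorem 4.** *For all $K,q\ge2$ and $\Delta\ge0$, the capacity region of the two-way selection channel (5), with adaptive users and equivocation constraint $\Delta$, is*

$$0\le R_1,R_2\le\min\Big\{\ell,\;\frac{\ell+\Delta}K\Big\}.$$

*The unconstrained capacity region is $[0,\ell]^2$. With a decodable relay it is $[0,\ell/K]^2$.*

*Proof.*

*1) Achievability:* Suppose the relay fills every entry of $X_{r,i+1}$ with $Z_i(1)$. Both users then recover its input exactly. Each learns the other's symbol whenever $J_i=1$, so erasure codes achieve $\ell/K$ in both directions.

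Suppose instead that $X_{r,i+1}=Z_i$ and that both users set $B_{u,i+1}=J_i$. Each obtains $Z_i(J_i)$, so both rates are $\ell$. The equivocation per use is at most $(K-1)\ell$. Time sharing gives the intermediate points.

*2) Converse:* By symmetry it suffices to bound $R_1$. All outputs before time $i$, and all inputs at time $i$, are functions of $(M_1,M_2,Z^{i-1},J^{i-1})$. Moreover, $(M_1,M_2,J^n)$ is independent of $(W,Z^n)$. Hence

$$\begin{aligned}
H(Y_2^n|M_1,M_2,W)&\ge\sum_iH(Y_{2,i}|M_1,M_2,W,Z^{i-1},J^{i-1})\\
&=n(\log K+\ell)-\Gamma,
\end{aligned}$$

where $\Gamma=\frac1K\sum_{i,k}r_{ik}$. By Lemma 1, $\Gamma\le\min\{n\ell,H(W)/K\}$.

The third component of $Y_{2,i}$ is a function of $(W,M_2,Y_2^{i-1})$. So $H(Y_2^n|M_2,W)\le n(\log K+\ell)$, while $H(Y_2^n|M_2)\le n(\log K+2\ell)$. Fano's inequality and the equivocation constraint give

$$nR_1\le I(M_1;Y_2^n|M_2,W)+o(n)\le\Gamma+o(n), \tag{19}$$

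$$nR_1+H(W)\le I(M_1,W;Y_2^n|M_2)+n\Delta+o(n)\le n(\ell+\Delta)+\Gamma+o(n). \tag{20}$$

Inequality (19) holds without the constraint and gives $R_1\le\ell$. Adding $K-1$ times (19) to (20), and using $K\Gamma\le H(W)$, gives $KR_1\le\ell+\Delta$. ∎

### B. Comparison with Compress-Forward and Noisy Network Coding

We use the three regions as stated in [5]. Each is a union over $p(x_1)p(x_2)p(x_r)p(\hat y_r|x_r,y_r)$. Noisy network coding requires

$$R_1\le I(X_1;Y_2,\hat Y_r|X_2,X_r), \tag{21}$$

$$R_1\le I(X_1,X_r;Y_2|X_2)-I(\hat Y_r;Y_r|X_1,X_2,X_r,Y_2), \tag{22}$$

and the corresponding bounds on $R_2$. Compress-forward with binning [3] requires (21) and its counterpart for $R_2$, subject to

$$\max_uI(\hat Y_r;Y_r|X_u,X_r,Y_u)\le\min_uI(X_r;Y_u|X_u). \tag{23}$$

The region of compress-forward without binning lies between these two [5].

**Corollary 4.** *On the channel (5), all three regions equal $[0,\ell/K]^2$.*

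*Proof.* Take $A_1,A_2$ uniform, $\hat Y_r=Z(1)$, and $X_r$ uniform over the constant tables. The right side of (23) is $\ell$, and its left side is at most $\ell$. The bound (21) equals $\ell/K$. So the smallest region contains the square.

For an arbitrary distribution, put $s=I(\hat Y_r;Z(J)|X_r,J)$. Lemma 1 with $m=1$ and $\Omega=X_r$ gives $I(\hat Y_r;Z|X_r)\ge Ks$.

The right side of (21) is at most $\ell-H(Z(J)|\hat Y_r,X_r,J)=s$. In (22), the first term is at most $\ell$, since the first two components of $Y_2$ are independent of the inputs. The subtracted term equals $I(\hat Y_r;Z|X_r)-s\ge(K-1)s$. Thus

$$R_1\le\min\{s,\;\ell-(K-1)s\}\le\ell/K.$$

The same argument applies to $R_2$. ∎

*Remark 4.* The sending user's current input does not enter the lookup seen by the other user. In the one-way model this would be fan-out one, where decoding the relay is free. In the two-way model the receiver's own adaptive input restores the factor $K$, even with $q=2$.

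### C. Numerical Results

The table evaluates Theorems 1, 2 and 4 in bits per channel use. Two-way rates are per user.

| Channel | $K$ | $q$ | Capacity | With a decodable relay |
|---|---|---|---|---|
| Selection | 2 | 4 | 3 | 2.661 |
| Selection | 16 | 256 | 12 | 10.041 |
| Hashed, $\alpha=\beta=1$ | 64 | $2^{1024}$ | 1024 | between 19 and 50.5 |
| Two-way selection | 10 | 2 | 1 | 0.1 |

## V. Conclusion

Decoding the relay is free within one-way compress-forward, but on suitable discrete memoryless channels it forfeits almost all of the capacity. With a deterministic relay link, the worst ratio is the fan-out up to an additive 6, and the rate that can be guaranteed is asymptotically the logarithm of the capacity. On the two-way selection channel, compress-forward with binning, compress-forward without binning and noisy network coding all attain exactly the decodable-relay region. That region is $K$ times smaller than the capacity region in each rate.

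The separating channels are specially constructed, and we make no claim about the Gaussian relay channel. The additive 6 and the $\log\log c$ gap in Corollary 3 remain open.

## References

[1] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Probab.*, 1971.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[3] B. Rankov and A. Wittneben, "Achievable rate regions for the two-way relay channel," *Proc. IEEE ISIT*, 2006.

[4] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, 2011.

[5] P. Zhong and M. Vu, "Compress-forward without Wyner-Ziv binning for the one-way and two-way relay channels," arXiv:1110.0748.

[6] P. Zhong, A. Abu Al Haija and M. Vu, "On compress-forward without Wyner-Ziv binning for relay networks," arXiv:1111.2837.

[7] X. Wu and L.-L. Xie, "On the optimal compressions in the compress-and-forward relay schemes," arXiv:1009.5959.

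[8] S. Saeedi Bidokhti and V. M. Prabhakaran, "Is non-unique decoding necessary?" arXiv:1312.4378.

[9] J. Ponniah, "The capacity of the relay channel," arXiv:2609.15709.

[10] C. H. M. Shiu, "Counterexample to a proposed capacity characterization of the relay channel," arXiv:2609.18727.

[11] A. El Gamal, M. Mohseni and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, 2006.

[12] A. El Gamal, N. Hassanpour and J. Mammen, "Relay networks with delays," *IEEE Trans. Inf. Theory*, 2007.

[13] M. Aleksic, P. Razaghi and W. Yu, "Capacity of a class of modulo-sum relay channels," *IEEE Trans. Inf. Theory*, 2009.

[14] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[15] Y.-H. Kim, "Coding techniques for primitive relay channels," *Proc. Allerton Conf.*, 2007.

[16] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, 2002.

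[17] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *Proc. IEEE FOCS*, 2017.

[18] R. Impagliazzo, L. A. Levin and M. Luby, "Pseudo-random generation from one-way functions," *Proc. ACM STOC*, 1989.
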